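# Capacity Pre-Log Near One for Periodic Frames in Optical Fibers with Brick-Walls Filters and Pump Lines

Claude

*Autonomous unpublished manuscript*

**Abstract**—The nonlinear Schrödinger channel with distributed noise and a distributed brick-walls filter is studied at high launch power $P$. The filter passes one contiguous band and finitely many spectral lines. For every $\delta>0$, a filter that does not depend on $P$ is constructed for which the capacity is at least $(1-\delta)\log P$ per Nyquist interval when $P$ is large. This nearly attains the pre-log of the $\log(1+\mathrm{SNR})$ upper bound. The result holds for periodic frames of $M$ Nyquist intervals with $P^6\le M\le\exp(P^c)$, where $c>0$ depends on $\delta$. Pumps launched on the lines, whose power is counted in $P$, cancel the Kerr effect in the band to any prescribed order. Rates are normalized by the width of the band, not by the span of the lines. The limit $M\to\infty$ at fixed power is not covered.

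**Index Terms**—Channel capacity, optical Kerr effect, four-wave mixing, bandlimited communication.

## I. Introduction

In a fiber described by the nonlinear Schrödinger equation (NLSE), the rates of conventional systems peak at a finite launch power [1]. García, Ghozlan and Kramer [2] proposed confining the spectrum with a distributed brick-walls filter. They proved that such a filter removes no energy from an in-band signal, suggested that capacity should therefore grow with power, and left the capacity analysis open. By the argument of [3], the pre-log (the coefficient of $\log P$) cannot exceed one. We show that a suitable filter brings it arbitrarily close to one.

For comparison, the per-sample channel without dispersion has pre-log $1/2$ [4], [5]. A lossless split-step model with $d$ samples and a fixed number of segments has pre-log $1/(2d)$ [6]. The closest earlier lower bound is that of Sefidgaran and Yousefi [7], who obtain pre-log at least $1/2$ for the continuous-space limit of that model, with a fixed number of samples and no filter.

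Our filter passes a data band and finitely many lines, and nothing is injected or controlled along the fiber. The result has two restrictions. First, a channel use is a periodic frame whose length lies between $P^6$ and $\exp(P^c)$. Second, the lines use a negligible fraction of the degrees of freedom but extend far beyond the data band. We thus make no claim about the spectral filling efficiency of [2].

The proof has three parts.

1. The Kerr interaction in a brick-wall band is essentially a sum of commutators of the interactions driven by tones at the two band edges. Modulating these tones cancels it to any order. Leading-order cancellation by three-wave mixing is known in optics [8] and in superconducting resonators [9]. Control by commutators follows [10], [11].
2. Four-wave mixing (FWM) among the remaining lines produces the required modulation. Here we borrow Bragg-scattering lattices [12], adiabatic dark states [13], and frequency sets with prescribed mixing products [14].
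3. The cancellation survives the noise and the reaction of the data on the pumps. We use a normal form that freezes fast oscillations, as in [15], and a comparison with a Gaussian law in the spirit of [16].

Section II gives the model and the main theorem. Sections III and IV carry out the first two parts, and Sections V and VI the third. Section VII lists open questions.

## II. System Model

### A. Channel and Main Result

We choose units in which the width of the data band, the fiber length and the nonlinear coefficient all equal one. Ideal distributed amplification compensates the loss. The passband, in cycles per unit time, is
$$
\mathcal S=(0,1)\cup\mathcal L,\qquad \{0,1\}\subset\mathcal L\subset\mathbb Z,\qquad|\mathcal L|<\infty. \tag{1}
$$
A *frame* is an $M$-periodic signal $q(t)=\sum_\nu q_\nu e^{j2\pi\nu t}$ with $\nu\in\mathcal S\cap M^{-1}\mathbb Z$. Each *line* $\nu\in\mathcal L$ carries one Fourier coefficient and may be viewed as a passband narrower than $1/M$. We write $\langle\cdot\rangle$ for the average over a period, $\|q\|_2^2=\langle|q|^2\rangle$, and $\Pi_{\mathcal S}$ for the projection onto the passband. The field obeys
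$$
\mathrm dq=j\Big(-\frac{\beta_2}{2}\partial_t^2q+\Pi_{\mathcal S}(|q|^2q)\Big)\mathrm dz+\sigma\,\mathrm dW,\qquad 0\le z\le1. \tag{2}
$$
The coefficients $W_\nu$ are independent circular Brownian motions with $\mathbb E|W_\nu(z)|^2=z/M$.

**Definition 1.** The capacity $\mathcal C_M(P)$ is $1/M$ times the supremum of the mutual information between $q(0,\cdot)$ and $q(1,\cdot)$, subject to $\mathbb E\|q(0,\cdot)\|_2^2\le P$.

**Theorem 1.** *For every $\delta\in(0,1)$ there are a set $\mathcal L$ as in (1) and a constant $c>0$ with the following property. For every $\beta_2\in\mathbb R$, every $\sigma>0$, all sufficiently large $P$, and all integers $M$ with $P^6\le M\le\exp(P^c)$,*
$$
(1-\delta)\log P\le\mathcal C_M(P)\le\Big(1+\frac{|\mathcal L|}{M}\Big)\log\Big(1+\frac P{\sigma^2}\Big). \tag{3}
$$
*The rate on the left is achieved by a code that uses one frame, has power at most $P$ in every codeword, and has average error probability at most $\exp(-P^c)$.*

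The upper bound is that of [3]. Alternate the exact noiseless flow of (2) with additions of noise. The flow preserves power and volume, so the maximum entropy and entropy power inequalities bound the mutual information by $d\log(1+MP/(d\sigma^2))$, where $d=M-1+|\mathcal L|$. The cascade converges to (2) as the step size vanishes, and mutual information is lower semicontinuous. The rest of the paper proves achievability.

### B. Hamiltonian Form

Fix an integer $n\ge8$ with $(n-3)/(n+1)>1-\delta$, and put $m=15n$. Let $\epsilon$ be small and $\Delta=\epsilon^{-n}$. The data, the edge tones and the strongest pumps will have powers of order $\epsilon^2\Delta$, $\Delta$ and $\Delta/\epsilon$, respectively. Constants $C$ and $O(\cdot)$ bounds never depend on $\epsilon$ or $M$.

For a real function $F$ of the Fourier coefficients, let $X_F=(j\,\partial F/\partial\bar\psi_\nu)_\nu$, and let $e^F$ be the time-one flow of $X_F$. The Poisson bracket is $\{F,G\}=j\sum_\nu(\partial_\nu F\,\bar\partial_\nu G-\bar\partial_\nu F\,\partial_\nu G)$.

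Substitute $q=\sqrt\Delta\,\psi\exp(2j\int_0^z\|q\|_2^2\,\mathrm dz')$. The phase does not change the law of the noise, and (2) becomes
$$
\mathrm d\psi=\Delta X_H\,\mathrm dz+\sigma\Delta^{-1/2}\mathrm dW, \tag{4}
$$
$$
H=\tfrac12\langle|\psi|^4\rangle-\langle|\psi|^2\rangle^2+\frac{\beta_2}{2\Delta}\langle|\partial_t\psi|^2\rangle. \tag{5}
$$
A dot denotes differentiation in $s=\Delta z$.

The function $H$ is invariant under the *rotations* $\psi(t)\mapsto e^{j\alpha}\psi(t+t_0)$. It is also invariant under the reflection $\mathcal T$ that conjugates every Fourier coefficient. We call a function *neutral* if it is invariant under rotations and *even* if it is invariant under $\mathcal T$. For even $F$ we have $\mathcal Te^F\mathcal T=e^{-F}$.

## III. Cancellation of the Kerr Effect

### A. The Kerr Term as a Commutator

Let $u$ be the part of $\psi$ in the band $(0,1)$, and let $\Pi$ project onto this band. Put $f=\psi_0$, $g=\psi_1$, $E=e^{j2\pi t}$, and
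$$
N=\langle|u|^2\rangle,\quad S=\langle\bar Eu^2\rangle,\quad G_0=\langle|u|^2u\rangle,\quad G_1=\langle\bar E|u|^2u\rangle,
$$
$$
Q=-\tfrac j6\big(\{G_0,\bar G_0\}+\{G_1,\bar G_1\}\big).
$$

**Lemma 2.** *Suppose that $0+1$ is the only way to write $1$ as a sum of two elements of $\mathcal L$. Let $H_{\rm L}$ denote the quartic part of (5) for the lines alone. Then*
$$
H=H_{\rm L}+H_{\rm c}-\tfrac13N^2-\tfrac16|S|^2+\frac{\beta_2}{2\Delta}\langle|\partial_t\psi|^2\rangle, \tag{6}
$$
$$
H_{\rm c}=Q+2\Re\{\bar fG_0+\bar gG_1+\bar f\bar gS\}. \tag{7}
$$

*Proof.* Differentiating $G_0$ and $G_1$ gives
$$
6Q=4\|\Pi|u|^2\|_2^2+4\|\Pi(E|u|^2)\|_2^2-\|\Pi u^2\|_2^2-\|\Pi(\bar Eu^2)\|_2^2 .
$$
The first two terms cover every frequency of $|u|^2$ except $0$. The last two cover every frequency of $u^2$ except $1$. Hence
$$
6Q=3\langle|u|^4\rangle-4N^2+|S|^2. \tag{8}
$$
This accounts for the quartic terms of (5) that contain no line.

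Terms linear in $u$ vanish because the lines have integer frequencies. The terms containing $|u|^2$ and two lines cancel between the two quartic parts of (5). Since $u^2$ has spectrum in $(0,2)$ and $|u|^2u$ has spectrum in $(-1,2)$, the remaining terms are those in (7). ∎

Let $\mathfrak g$ be the real Lie algebra generated by the real and imaginary parts of $S$, $G_0$ and $G_1$. Two elements are identified if they agree for every $M$, so $\mathfrak g$ does not depend on $M$. Let $\mathfrak g_d$ be its part of degree $d$ in $u$.

The space $\mathfrak g_2$ is spanned by $N$, $\Re S$ and $\Im S$. It generates the group $SU(1,1)$ of maps $u\mapsto\alpha u+\beta E\bar u$ with $|\alpha|^2-|\beta|^2=1$. The space $\mathfrak g_3$ lies in the span of the eight functions $\langle\bar E^lu^k(E\bar u)^{3-k}\rangle$, with $l=1,2$ and $0\le k\le3$. Each $\mathfrak g_d$ with $d\ge3$ is spanned by brackets of $d-2$ elements of $\mathfrak g_3$, and so has finite dimension.

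The Taylor polynomials of degree $m-1$ of the flows of $\mathfrak g$ therefore form a connected Lie group
$$
\mathcal G=SU(1,1)\ltimes\exp(\mathfrak g_3\oplus\dots\oplus\mathfrak g_m).
$$
Let $\mathfrak z$ be the space of neutral even elements of $\mathfrak g_3\oplus\dots\oplus\mathfrak g_m$.

### B. Modulation of the Edge Tones

For the moment, treat $f(s)$ and $g(s)$ as controls. Let $\Gamma(s)\in\mathcal G$ be the flow of (7) from $0$ to $s$.

**Lemma 3.** *There are a closed ball $\mathcal P\subset\mathfrak z$ centered at $0$ and controls $f_p(s),g_p(s)$ for $p\in\mathcal P$, smooth in $(p,s)$ and supported in a fixed compact subset of $(0,1)$, such that $\Gamma(1)=e^p$.*

*Proof.* Let $F_1,\dots,F_6$ be the generators of $\mathfrak g$. We use the orbit theorem [17] in the following form. If the $F_i$ generate the Lie algebra of a connected Lie group, then every group element is a finite product $\prod_ke^{t_kF_{i_k}}$, and some such product has surjective differential in $t$ at some point. Appending further factors, we arrange that its value at this point is $e^{-Q}$.

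Each factor is the limit of a smooth pulse of length $\kappa\to0$. For $G_0$, take $f$ of height $O(1/\kappa)$ and $g=0$, and symmetrically for $G_1$. For $S$, take $f$ and $g$ of height $O(\kappa^{-1/2})$. In each case the height of one pulse is proportional to $t_k$.

Place the pulses consecutively at $s=1/2$. In the variable $s/\kappa$, the Hamiltonian of each pulse is a polynomial in $\sqrt\kappa$. Thus $\Gamma(1)$ is smooth in $(t,\sqrt\kappa)$ up to $\kappa=0$, where it equals $e^{Q/2}\big(\prod_ke^{t_kF_{i_k}}\big)e^{Q/2}$. For a fixed small $\kappa>0$, the implicit function theorem gives $t$ as a smooth function of $p$. ∎

The choice $p=0$ cancels (7) up to degree $m$. We keep $p$ free in order to absorb later errors.

**Definition 2.** A smooth pair $(f,g)$ on $\mathbb R$ is a *drive* with period $\tau$ and phases $\lambda_0,\lambda_1$ if
$$
(f,g)(-s)=(\bar f,\bar g)(s),\qquad (f,g)(s+\tau)=(e^{j\lambda_0}f,e^{j\lambda_1}g)(s).
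$$
We write $\mathcal R$ for a rotation that multiplies $f$ and $g$ by these two phase factors.

Fix $\lambda_0^\circ,\lambda_1^\circ$ such that $\lambda_0^\circ,\lambda_1^\circ,2\pi$ are rationally independent. Extend the controls of Lemma 3 to drives with period $2$ and these phases. We call them the *ideal drives*.

**Lemma 4.** *After shrinking $\mathcal P$, the following holds for every smooth family of drives, indexed by $p\in\mathcal P$, whose periods, phases and values on $[-2,2]$ are uniformly close enough to the ideal ones. There is $\Xi(s)\in\mathcal G$, smooth in $(p,s)$, with*
$$
\Xi(s+\tau)=\mathcal R\,\Xi(s)\mathcal R^{-1},\qquad\Xi(-s)=\mathcal T\Xi(s)\mathcal T, \tag{9}
$$
*such that $u=\Xi(s)w$ transforms (7), up to degree $m$, into a constant Hamiltonian $Z_p=\varphi N+p'$ with $p'\in\mathfrak z$. The distance $|p'-p|$ is at most half the radius of $\mathcal P$, and*
$$
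l_0(\lambda_0-\tau\varphi)+l_1(\lambda_1-\tau\varphi)\notin2\pi\mathbb Z \tag{10}
$$
*for all integers with $0<\max(|l_0|,|l_1|)\le2m$.*

*Proof.* Put $\mathcal M=\Gamma(-\tau/2)^{-1}\mathcal R^{-1}\Gamma(\tau/2)$. Definition 2 gives
$$
\Gamma(s+\tau)=\mathcal R\Gamma(s)\mathcal M,\qquad\Gamma(-s)=\mathcal T\Gamma(s)\mathcal T,\qquad\mathcal T\mathcal M\mathcal T=\mathcal M^{-1}.
$$
For an ideal drive, $\mathcal R\mathcal M=e^{2p}$. We solve
$$
\mathcal R\mathcal M=\mathcal Re^Y\mathcal R^{-1}e^{\tau Z_p}e^{-Y}
$$
for a neutral $Z_p$ and for $Y$ in the rotation-invariant complement of the neutral elements. The differential of the right side at zero is $(\mathrm{Ad}_{\mathcal R}-1)Y+\tau Z_p$, which is invertible for phases near the ideal ones. So there is a unique small solution, and it is smooth in $p$.

Uniqueness and $\mathcal T\mathcal M\mathcal T=\mathcal M^{-1}$ imply that $Z_p$ is even and that $e^Y$ commutes with $\mathcal T$. Then $\Xi(s)=\Gamma(s)e^Ye^{-sZ_p}$ satisfies (9) and performs the stated transformation. The ideal drives have $\varphi=0$ and $p'=p$, so the remaining claims follow by continuity. ∎

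## IV. Generation of the Edge Tones

We now choose lines whose own FWM produces such a family of drives.

### A. Placement of the Lines

There are two kinds of lines. The strong lines come in disjoint pairs called *gratings*, and we identify a grating with the difference of its two frequencies. The other lines are *sites*. A *link* joins two sites whose frequencies differ by a grating.

Start with a *root* site $r$ and three *output* sites $x_0=f$, $x_1=g$ and $x_2$. Take gratings $\mathsf A=3\xi$ and $\mathsf B=2\xi$, and fix an integer $k_0$. For each $b=(o,k,\pm)$ with $o\in\{0,1,2\}$ and $|k|\le k_0$, attach to the root a path, called a *branch*, with steps
$$
\mathsf D_b\ \mathsf C_o\ \mathsf A^{2k}\ \mathsf C_o\ \mathsf C_o\ \mathsf B^{-3k}\ \mathsf C_o\ \mathsf D_b^{-1}. \tag{11}
$$
Here $\mathsf C_o$ and $\mathsf D_b$ are further gratings. An exponent repeats a step, and a negative exponent reverses its direction.

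Since $2\mathsf A=3\mathsf B$, all branches with the same $o$ end at one *collector* site, of frequency $\nu_r+4\mathsf C_o$. Link it to $x_o$ with the grating $\mathsf F_o=\nu_r+4\mathsf C_o-\nu_{x_o}$.

The *null sites* are the collectors and, in each branch with sign $-$, the site between the two consecutive steps $\mathsf C_o$. The root and all other branch sites are *ordinary*. Link each ordinary site to its own *pendant* site with its own grating.

The free frequencies are $\xi$, $\nu_r$, $\nu_{x_2}$, the gratings $\mathsf C_o$ and $\mathsf D_b$, the pendant gratings, and one line of each grating. Choose them as distinct positive powers of a large integer. A relation among at most four lines then holds only if it holds identically in these parameters.

**Lemma 5.** *This set $\mathcal L$ satisfies the hypothesis of Lemma 2, and*
$$
H_{\rm L}=-\tfrac12\sum_i|c_i|^4+4\Re\sum_{\rm links}c_+\bar c_-\,x\bar x'+H_{\rm S}. \tag{12}
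$$
*Here the $c_i$ are the amplitudes of the strong lines, $(c_+,c_-)$ is the grating leading from $x$ to $x'$, and $H_{\rm S}$ is the quartic part of (5) for the sites alone.*

*Proof.* Every line other than $0$ and $1$ contains $\nu_r$, $\nu_{x_2}$, or the free frequency of a grating. These cannot all cancel in a sum of two lines, which proves the first claim.

In a relation $\nu_1+\nu_2=\nu_3+\nu_4$, the free frequency of each grating must cancel. No two gratings are equal up to sign. A nontrivial relation containing a strong line therefore consists of one grating and two sites that differ by it.

It remains to exclude unintended links. The sites of branch $b$ have frequencies $\nu_r+\mathsf D_b+l\xi+l'\mathsf C_o$. For $l'=0,2,4$ there is one site, with $l=0,6k,0$, respectively. For $l'=1$ the values of $l$ are consecutive multiples of $3$, and for $l'=3$ they are consecutive multiples of $2$. So $\mathsf A$, $\mathsf B$ and $\mathsf C_o$ join only neighbors in (11). Comparing the coefficients of the other parameters gives the same conclusion for the other gratings. ∎

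Write $c_i=\sqrt{a_i/\epsilon+K_i}\,e^{j\theta_i}$ with constants $a_i>0$. Each grating has a *coupling* $2\sqrt{a_+a_-}>0$ and a *detuning* $a_+-a_-$, and both can be chosen freely.

For a grating $\mathsf G$, let $\mathbf e_{\mathsf G}$ be the vector, indexed by the strong lines, with entries $+1$ and $-1$ at its two lines. Assign integer vectors to the sites as follows:

- the root has $\mathbf n_r=0$, and a step $\mathsf G$ into a branch site or a pendant adds $\mathbf e_{\mathsf G}$, or subtracts it if the step is reversed;
- the collectors have $4\mathbf e_{\mathsf C_o}$;
- the outputs have $\mathbf n_o=4\mathbf e_{\mathsf C_o}-\mathbf e_{\mathsf F_o}$.

The substitution
$$
x=\tilde x\,e^{j\mathbf n_x\cdot\theta},\qquad J=K+\sum_x\mathbf n_x|x|^2
$$
is symplectic. Put $\mathbf n_*=2\mathbf e_{\mathsf A}-3\mathbf e_{\mathsf B}$ and $\vartheta=\mathbf n_*\cdot\theta$. The only identical relation among the gratings is $2\mathsf A=3\mathsf B$, so $H_{\rm L}$ now depends on $\theta$ only through $\vartheta$. Up to a constant,
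$$
H_{\rm L}=-\epsilon^{-1}a\cdot J+\epsilon^{-1}\tilde x^*\Lambda(\vartheta)\tilde x+(\text{a function smooth at }\epsilon=0). \tag{13}
$$
The Hermitian matrix $\Lambda$ has diagonal entries $a\cdot\mathbf n_x$. Its entries on the links are the couplings, except that the last link of (11) has the additional factor $e^{jk\vartheta}$ in the row of the collector.

### B. A Dark State with Prescribed Outputs

**Lemma 6.** *Let $\phi_0,\phi_1,\phi_2$ be trigonometric polynomials of degree at most $k_0$ whose Fourier coefficients are real and smooth in $p$. For small $\eta>0$, the $a_i$ can be chosen smoothly in $p$ so that $a\cdot\mathbf n_*=a\cdot\mathbf n_o=0$ and, for every $\vartheta$:*

1. *The kernel of $\Lambda$ is spanned by a vector equal to $1$ at the root, $\phi_o(\vartheta)$ at the outputs, $0$ at the null sites, and $O(\eta)$ elsewhere. Only its output entries depend on $\vartheta$.*
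2. *No two nonzero eigenvalues of $\Lambda$ sum to zero.*

*Proof.* Let $R=\eta^{-3/2}$. Give $\mathsf A,\mathsf B,\mathsf D_b$ coupling $1$ and detuning $0$. Give $\mathsf C_o$ coupling $1$ and detuning $-R$, and give $\mathsf F_o$ coupling $\eta$ and detuning $-4R$. The outputs then have diagonal entry $0$, and the null sites have $-2R$ or $-4R$.

Define a real vector $\mu$ on the ordinary sites by $\mu_r=1$ and $|\mu_x|=\eta t_b$ on branch $b$, where $t_b>0$. Let its sign alternate along links, and let it be opposite on the two sides of a null site inside a branch. Define a form $T$, which does not involve the outputs, by
$$
\tilde x^*T\tilde x=\sum|\mu_x\mu_{x'}|\,\big|\tilde x/\mu_x-\tilde x'/\mu_{x'}\big|^2,
$$
where the sum is over links between ordinary sites. Then $T\ge0$, its entries on these links equal $1$, and $\|T\|=O(1/\eta)$.

Put $d_x=T_{xx}-a\cdot\mathbf n_x>0$. Give the pendant $x^\circ$ of an ordinary site $x$ the diagonal entry $-2R$ and the coupling $\sqrt{2Rd_x}$. Let $x_{\rm N}$ collect the null-site entries of $\tilde x$. Then
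$$
\tilde x^*\Lambda\tilde x=\tilde x^*T\tilde x+2\Re\{x_{\rm N}^*B\tilde x\}-x_{\rm N}^*Dx_{\rm N}-2R\sum_x\big|\tilde x^\circ-\sqrt{d_x/(2R)}\,\tilde x\big|^2, \tag{14}
$$
where $B=O(1)$ contains the links to the null sites and $D\ge2R$ is diagonal.

Eliminating the pendants and null sites leaves the nonnegative form $T+B^*D^{-1}B$. So $\Lambda$ has exactly one negative eigenvalue for each pendant and each null site. By the min-max principle, these eigenvalues are at most $-2R$. The positive eigenvalues are at most $\|T\|+\|B\|<R$. This proves the second claim.

A kernel vector satisfies $T\tilde x=0$ and $B\tilde x=0$, and it vanishes on the null sites. It is therefore a multiple of $\mu$ on the ordinary sites, and (14) determines its pendant entries. The collector equations give
$$
\tilde x_o=\tilde r\sum_k(-1)^k\big(t_{(o,k,+)}-t_{(o,k,-)}\big)e^{jk\vartheta}.
$$
Take every $t_{(o,k,-)}$ equal to one large constant, and solve for $t_{(o,k,+)}$. ∎

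We call the kernel vectors *dark states*. Complete the normalized kernel vector, by Gram–Schmidt on the basis vectors other than the root, to a unitary matrix $\mathsf U(\vartheta)$. Then $\mathsf U(-\vartheta)=\overline{\mathsf U(\vartheta)}$. Write
$$
\tilde x=e^{j\chi}\,\mathsf U(\vartheta)\big(\sqrt{I-|y|^2},\,y\big).
$$
After a shift of $J$ along $\mathbf n_*$, which absorbs the $\mathrm d\vartheta$ term in $\Im\{\tilde x^*\mathrm d\tilde x\}$, this gives symplectic coordinates. They consist of actions $\mathbf I=(J,I)$, angles $\boldsymbol\theta=(\theta,\chi)$, and $y$. In these coordinates
$$
H=-\epsilon^{-1}a\cdot J+\epsilon^{-1}y^*\Lambda_1(\vartheta)y+H_1, \tag{15}
$$
where $\Lambda_1$ has the nonzero eigenvalues of $\Lambda$, and $H_1$ is smooth at $\epsilon=0$.

The angles enter only through $\vartheta$ and $\Theta_o=\chi+\mathbf n_o\cdot\theta$ for $o=0,1$. These three angles commute with $a\cdot J$. Rotations fix $\mathbf I$, $y$ and $\vartheta$, and shift $\Theta_0,\Theta_1$ by the phases they give to $f,g$. The reflection $\mathcal T$ negates the angles and conjugates $y$.

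### C. Motion of the Dark State

Let $H_{\rm red}(\mathbf I,\vartheta)$ be the value of $H_1$ at $y=0$, $u=0$, $\epsilon=0$.

**Lemma 7.** *One can choose $k_0$, the $\phi_o$ and $\eta$ so that, for every $p\in\mathcal P$, the Hamiltonian $H_{\rm red}$ has an orbit that starts at $\boldsymbol\theta=0$, has $\dot\vartheta>0$, and depends smoothly on $p$. Along these orbits, $(f,g)$ is a family of drives to which Lemma 4 applies.*

*Proof.* Consider the subspace $J=J_*\mathbf n_*+\sum_oJ_o\mathbf n_o$, with $J$ taken before its shift. It is invariant, and the $J_o$ and $I$ are conserved. By (12), $H_{\rm red}$ is the value on dark states of
$$
-\tfrac12|K|^2+H_{\rm S}+2\sum_{\rm links}\Big(\sqrt{a_-/a_+}\,K_++\sqrt{a_+/a_-}\,K_-\Big)\Re\{\tilde x\bar{\tilde x}'\}.
$$
Links that touch a collector contribute nothing, because the collectors vanish.

The sum tends to zero as $\eta\to0$, together with its derivatives on the subspace. A link that does not touch the root contributes $O(R\eta^2)$. A link $\mathsf D_b$ at the root contributes $O(\eta)$. The pendant of the root contributes $O(|K_\pm|)=O(\eta^2)$.

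The vectors $\mathbf n_*,\mathbf n_0,\mathbf n_1,\mathbf n_2$ are orthogonal, with squared lengths $26,34,34,34$. Thus $H_{\rm red}$ tends to $-13J_*^2-U$, where
$$
U=17\sum_o(J_o-|x_o|^2)^2+\tfrac12|r|^4+\tfrac12\sum_o|x_o|^4 .
$$
The motion is constrained by $\tilde x_o=\phi_o(\vartheta)r$, with symplectic potential
$$
J_*\,\mathrm d\vartheta+\sum_oJ_o\,\mathrm d(\mathbf n_o\cdot\theta)+\Im\{\tilde x^*\mathrm d\tilde x\}.
$$
This limit system makes sense for arbitrary smooth periodic $\phi_o$. Its equations are
$$
\dot\vartheta=-26J_*,\qquad\dot J_*=\partial_\vartheta U,\qquad\mathbf n_o\cdot\dot\theta=34(|x_o|^2-J_o), \tag{16}
$$
$$
\sum_{x\in\{r,x_0,x_1,x_2\}}\big(\Im\{\bar x\dot x\}+|x|^4\big)=0, \tag{17}
$$
where (17) comes from varying $I$.

We solve these equations backwards, taking $(x_0,x_1)$ to be the ideal drive. Put $J_2=0$, $J_*=-\pi/26$ and $\vartheta=\pi s$. Determine $|r(s)|$ and $|x_2(s)|$ from
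$$
|r|^2+|x_2|^2=I-|x_0|^2-|x_1|^2,
$$
$$
|r|^4+35|x_2|^4=9I^2-\sum_{o=0,1}\big(35|x_o|^4-68J_o|x_o|^2\big).
$$
For bounded $J_0,J_1$ and large $I$, there is a smooth solution near $|r|^2=|x_2|^2=I/2$. It makes $U$ constant. If $\tilde x_2$ has the same phase $\chi$ as $r$, then (17) becomes
$$
\dot\chi=\frac{-9I^2+\sum_{o=0,1}\big(34|x_o|^4-68J_o|x_o|^2-\Im\{\bar x_o\dot x_o\}\big)}{I-|x_0|^2-|x_1|^2}. \tag{18}
$$

By (16) and (18), the increment of $\Theta_o$ over one period is affine in $(J_0,J_1)$ and equals
$$
-18I-68J_o+O(1)+O\big((|J_0|+|J_1|)/I\big).
$$
Take $I$ to be a large multiple of $\pi$. We can then choose bounded $J_0,J_1$, smooth in $p$, for which these increments are $\lambda_0^\circ,\lambda_1^\circ$ modulo $2\pi$. Define
$$
\phi_o(\pi s)=\frac{x_o(s)e^{-j\Theta_o(s)}}{|r(s)|}\quad(o=0,1),\qquad\phi_2(\pi s)=\frac{|x_2(s)|}{|r(s)|}.
$$
These functions are periodic. Their Fourier coefficients are real because the $\Theta_o$ are odd in $s$. With this choice, (16) and (17) hold and reproduce the ideal drive.

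Replace the $\phi_o$ by Fourier partial sums of large degree $k_0$, and then take $\eta$ small. The orbits with the same initial values are uniformly close to those just constructed. In particular $\dot\vartheta>0$, and energy conservation makes the orbits periodic in $(J_*,\vartheta)$. The symmetry $\mathcal T$ then shows that $(f,g)$ is a drive. ∎

**Remark 1.** The filter is now fixed and depends only on $n$. The parameter $p$ changes only the launch signal.

## V. Normal Form

We need estimates that are uniform in $M$. Put $\ell=\log M$ and $\|u\|_*=\ell\|u\|_\infty$.

**Definition 3.** A map defined near the orbit torus of Lemma 7, with $y$ and $u$ small, is *regular* if it and its derivatives of each fixed order are bounded uniformly in $M$ and $p$. Here $u$ is measured in $\|\cdot\|_*$, and $\epsilon$ counts as a variable. A function $F$ is *tame* if $F$ and $X_F$ are regular and $F$ is invariant under integer time shifts.

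Let $\hat{\mathfrak g}$ be the Lie algebra generated by $\mathfrak g$ and $\langle|\partial_tu|^2\rangle$. The projection $\Pi$ has norm $O(\ell)$ on $L^\infty$, and $\partial_t$ is bounded on the data band by Bernstein's inequality. The generators of $\hat{\mathfrak g}$ are therefore tame, and so are their brackets. Tameness is also preserved by products and by regular symplectic coordinate changes that have regular inverses and commute with integer shifts.

Every tame $F$ satisfies
$$
\|\nabla_uF\|_2\le C\|u\|_2+C\|u\|_*^2. \tag{19}
$$
Indeed, shift invariance forces the gradient to vanish at $u=0$, and forces its linear part to couple a frequency $\nu$ only with $\nu$ and $1-\nu$. Testing on single frequencies bounds the entries of this linear part. Taylor's formula bounds the rest.

**Lemma 8.** *There are new symplectic coordinates $(\mathbf I,\boldsymbol\theta,y,w)$ with the following properties. The coordinate change and its inverse are regular and commute with rotations and with $\mathcal T$. The new and old $y$ differ by $\epsilon$ times a regular map. Up to a constant,*
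$$
H=-\epsilon^{-1}a\cdot J+Z+\Delta^{-1}Z'+\epsilon^{-1}y^*\Lambda_2y+H_3+H_4, \tag{20}
$$
*where:*

1. *$Z$ and $Z'$ are neutral even polynomials in $\mathbf I$, $\epsilon$ and finitely many functions of $w$. These functions lie in $\mathfrak g_2\oplus\dots\oplus\mathfrak g_m$ for $Z$, and in $\hat{\mathfrak g}$ for $Z'$. The coefficients are smooth in $p$ and independent of $M$.*
2. *At $\mathbf I=0$ and $\epsilon=0$, the part of $Z$ that is linear in $\mathfrak g$ equals $Z_p$.*
3. *$\Lambda_2(\mathbf I,\boldsymbol\theta,w)$ is Hermitian with tame entries, and $H_3$ is tame and vanishes to third order in $y$.*
4. *$H_4$ is tame, and $X_{H_4}$ and its first derivative are $O(\Delta^{-4})$ when $|\mathbf I|\le\epsilon$ and $\|w\|_*\le\epsilon^{1/2}$.*

*Proof.* We compute with formal polynomials in the elements of $\hat{\mathfrak g}$, whose coefficients are smooth in $(\mathbf I,\vartheta,\Theta_0,\Theta_1,y,\epsilon,p)$. By (6), $H_1$ is such a polynomial. Elements outside $\mathfrak g$ always carry a factor $\epsilon^n$. All these polynomials commute with $a\cdot J$, so the first term of (15) never changes.

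*Step 1: Decoupling $y$.* Proceed by induction on $k=0,\dots,m$. At order $\epsilon^k$, consider the terms of types $y$, $\bar y$, $yy$ and $\bar y\bar y$. On these terms, the bracket in $y$ with $y^*\Lambda_1y$ is invertible. Its eigenvalues are $\pm j$ times the eigenvalues of $\Lambda_1$ and their pairwise sums, which are nonzero by Lemma 6.

We remove the terms with the flow of $\epsilon^{k+1}F_k$, where $F_k$ consists of the same types. The bracket of $F_k$ with $y^*\Lambda_1y$ in the variables $(\mathbf I,\boldsymbol\theta)$ is at least cubic in $y$. All other new terms have order at least $\epsilon^{k+1}$.

At the end, apart from the first term of (15) and $\epsilon^{m+1}$ times a tame function, $H$ consists of three parts. These are a Hermitian form in $y$, a function of third order in $y$, and a polynomial $H_2$ independent of $y$. At $\epsilon=0$, $H_2$ agrees with $H_1|_{y=0}$. The remaining steps act on $H_2$ and leave $y$ unchanged.

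*Step 2: Removing the drive.* The Hamiltonian $H_{\rm red}$ depends on one angle, and $\dot\vartheta>0$. Pass to its action-angle variables, with the orbit of Lemma 7 at $\mathbf I=0$ and the origin of the angles unchanged. Then $H_{\rm red}=\text{const}+\omega\cdot\mathbf I+O(|\mathbf I|^2)$.

By (9), $\Xi$ extends to a smooth function of $(\vartheta,\Theta_0,\Theta_1)$ that is equivariant under rotations. Write $\Xi=\Xi_2e^F$ with $\Xi_2\in SU(1,1)$ and $F\in\mathfrak g_3\oplus\dots\oplus\mathfrak g_m$. The factor $\Xi_2$ extends to a symplectic map that shifts the actions by elements of $\mathfrak g_2$. The factor $e^F$ extends as the flow of $F$ in all variables. By Lemma 4, after these two maps,
$$
H_2=\text{const}+\omega\cdot\mathbf I+Z_p+H_2' \tag{21}
$$
up to degree $m$. Here $H_2'$ lies in the ideal $\mathfrak i$ generated by $\epsilon$ and by products of two factors, each of which is a component of $\mathbf I$ or an element of $\mathfrak g$.

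*Step 3: Averaging.* Give $w$, $\mathbf I$ and $\epsilon$ the weights $1$, $2$ and $3$. The part of (21) of weight two is $\omega\cdot\mathbf I+\varphi N$.

Decompose a term of weight at most $m$ according to the action of the rotations on $w$. By invariance, each piece depends on the angles through $c(\vartheta)e^{-j(l_0\Theta_0+l_1\Theta_1)}$, with $|l_0|,|l_1|\le2m$. On the $k$th harmonic of $c$, the bracket with $\omega\cdot\mathbf I+\varphi N$ is multiplication by
$$
\frac j\tau\big(2\pi k-l_0(\lambda_0-\tau\varphi)-l_1(\lambda_1-\tau\varphi)\big),
$$
where $\lambda_o$ is the increment of $\Theta_o$ over a period. By (10), this factor is bounded away from zero unless $k=l_0=l_1=0$.

Successive Hamiltonian flows therefore remove all angle-dependent terms of weights $3,\dots,m$. Their generators lie in $\mathfrak i$. The bracket of an element of $\mathfrak i$ with any term of (21) lies in $\mathfrak i$ again, which proves the second claim. Collect the remaining terms divisible by $\epsilon^n$ in $\Delta^{-1}Z'$.

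Each generator in Steps 1 and 3 is the unique solution of its linear equation, taken with zero mean in Step 3. Its flow therefore commutes with the symmetries. Only finitely many flows of tame functions occur, so the coordinate change is regular.

On the set in the fourth claim, a term of weight $k$ is $O(\epsilon^{k/3})$, and two derivatives lower the weight by at most four. Since $m=15n$, Taylor's formula gives the bound on $H_4$. ∎

## VI. Achievable Rate

From now on, assume
$$
M\ge\Delta^6,\qquad\ell\le\epsilon^{-0.01}. \tag{22}
$$
Call an event *very likely* if it fails with probability $O(\exp(-\epsilon^{-0.02}))$.

Let $\gamma$ be the Gaussian law under which the coefficients of $w$ are independent and circular with variance $\epsilon^2/M$. By Bernstein's inequality, $\|w\|_\infty$ is at most twice the maximum of $|w|$ over $CM$ equally spaced points. Hence, under $\gamma$, it is very likely that
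$$
\|w\|_2<1.5\,\epsilon,\qquad\|w\|_\infty<\epsilon^{0.95}. \tag{23}
$$

### A. Choice of the Launch Signal

Let $(h_i)$ be a homogeneous basis of $\mathfrak g_2\oplus\dots\oplus\mathfrak g_m$, and define the $\mathfrak g$-valued functions
$$
\zeta(\mathbf I,w)=\sum_i\frac{\partial Z}{\partial h_i}(\mathbf I,w)\,h_i,\qquad\bar\zeta(\mathbf I)=\int\zeta\,\mathrm d\gamma.
$$
By the chain rule, the $w$-component of $X_Z$ is $X_\zeta$, computed with the coefficients of $\zeta$ held fixed.

Both $Z$ and $\gamma$ are invariant under rotations and $\mathcal T$. Therefore $\bar\zeta(\mathbf I)\in\mathbb RN\oplus\mathfrak z$. By Lemma 8, the $\mathfrak z$-component of $\bar\zeta(0)$ is continuous in $p$ and tends to $p'$ uniformly as $\epsilon\to0$. It thus differs from $p$ by less than the radius of $\mathcal P$. Brouwer's fixed point theorem gives a $p\in\mathcal P$ for which it vanishes. Fix this $p$. Then
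$$
\bar\zeta(\mathbf I)\in\mathbb RN+\big(\text{an element of }\mathfrak z\text{ of size }O(|\mathbf I|)\big). \tag{24}
$$

We draw the launch signal in the coordinates of Lemma 8. The angles are uniform, and $(\mathbf I,y)$ is uniform on $|\mathbf I|,|y|<\Delta^{-3}$. Independently, $w$ has the law $\gamma$ conditioned on (23). Every such signal has $\|q\|_2^2\le C_0\epsilon^{-n-1}$ for a constant $C_0\ge1$.

### B. Comparison with the Gaussian Law

The drift in (4) carries the factor $\Delta$. We must therefore keep $\zeta$ within $O(1/\Delta)$ of $\bar\zeta$ along the whole fiber. Consider the region
$$
|\mathbf I|<\epsilon^{-0.1}/\Delta,\qquad|y|<\epsilon^{0.9}/\Delta, \tag{25}
$$
$$
\|w\|_2<2\epsilon,\qquad\|w\|_\infty<\epsilon^{0.9}. \tag{26}
$$
In this section, $N$ means $\|w\|_2^2$. Put $\Sigma=\epsilon^2\Delta$ and $\Phi=\exp(-MN/\epsilon^2)$, so that $\Phi$ is proportional to the density of $\gamma$.

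The Fokker–Planck operator of (4) is
$$
\mathcal A^*=-\Delta\{\,\cdot\,,H\}+\frac{\sigma^2}{\Delta M}\sum_\nu\partial_\nu\bar\partial_\nu,
$$
with derivatives taken in the coefficients of $\psi$. It satisfies $\mathcal A^*\Phi=(M/\Sigma)\,v\,\Phi$, where
$$
v=\Delta^2\{N,H\}+\sigma^2\Big(\epsilon^{-2}\sum_\nu|\partial_\nu N|^2-\frac1M\sum_\nu\partial_\nu\bar\partial_\nu N\Big). \tag{27}
$$
Define $V=|v|+\epsilon^{-2}|\zeta-\bar\zeta|$.

**Lemma 9.** *There is $c_0>0$ such that, for every constant $A\ge1$, all small $\epsilon$, and every $(\mathbf I,\boldsymbol\theta,y)$ satisfying (25),*
$$
\gamma\big\{w\text{ satisfies (26) and }V\ge A/(2\Sigma)\big\}\le C\exp(-c_0A^2M/\Sigma^2).
$$

*Proof.* We first show that $v$ and $\epsilon^{-2}\zeta$ are $C/\epsilon$-Lipschitz in $\|w\|_2$ on the convex set (26). By (19), a tame function has $w$-gradient $O(\epsilon)$ there. This settles $\zeta$. We treat the terms of (27) in turn.

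- The function $N$ commutes with $Z$ and $Z'$. So $\Delta^2\{N,H\}$ has gradient $O(\Delta^2\epsilon^{-1}|y|^2+\Delta^{-2})=O(1)$.
- The sum of $|\partial_\nu N|^2$ over the data band is tame. Its Hamiltonian field is a multiple of the derivative of $X_N$ in the direction $\nabla_uN$.
- Let $\xi_1$ be the data-band part of $W(1)$, so that $\mathbb E\|\xi_1\|_*^2\le C\ell^3$. The data-band part of the last term is $\frac12\mathbb E\,\mathrm D^2N(\xi_1,\xi_1)$, and its gradient is $O(\ell^3)$.
- In the coordinates of Section IV, a derivative in a line amplitude costs at most a factor $O(\epsilon^{-1/2})$. The derivatives of $N$ in the pump coordinates are tame and vanish at $w=0$, so they are $O(\epsilon^2)$ with gradient $O(\epsilon)$. The lines therefore add $O(1)$ to the gradient of $v$.

Next we bound the mean of $v$. We have $\mathcal A^*\Phi=\operatorname{div}(\Phi Y)$, where $Y$ is $-\Delta X_H$ plus a constant multiple of $\Sigma^{-1}\nabla N$. The field $\epsilon Y/\Delta$ is regular. The coordinate change preserves volume, so we may compute the divergence in the new coordinates.

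Multiply by a Lipschitz cutoff in $w$ that equals one on (23) and vanishes outside (26). Integrate over $w$, with $\Phi$ normalized. The finitely many derivatives in $(\mathbf I,\boldsymbol\theta,y)$ do not act on $\Phi$ and contribute $O(\Delta/\epsilon)$. After integration by parts, the derivatives in $w$ contribute only outside (23), which is negligible. The mean of $v$ times the cutoff is therefore $O(\Sigma\Delta/(\epsilon M))=o(1/\Sigma)$.

Extend $v$ and the components of $\epsilon^{-2}(\zeta-\bar\zeta)$ to all $w$ with the same Lipschitz constants. Their means are $o(1/\Sigma)$. Finally, an $L$-Lipschitz function of a standard Gaussian vector deviates from its mean by $t$ or more with probability at most $2e^{-t^2/(2L^2)}$ [18]. Here $L=O(M^{-1/2})$. ∎

Fix $A\ge1$ with $c_0A^2\ge A+1$. Let $\mathcal O$ be the open set on which (25), (26) and $V<A/\Sigma$ hold.

**Lemma 10.** *It is very likely that the solution of (4) stays in $\mathcal O$ for $0\le z\le1$ and that, for a real process $\alpha(z)$ with $\alpha(0)=0$, the signal $\tilde w=e^{-j\alpha}w$ satisfies*
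$$
\tilde w(z)=w(0)+\sum_i\int_0^zb_i\,X_{F_i}(\tilde w)\,\mathrm dz'+e(z), \tag{28}
$$
$$
\|e(z)\|_\infty\le\rho:=\epsilon^{-0.1}\Delta^{-1/2}.
$$
*Here the $F_i$ are finitely many fixed homogeneous elements of $\hat{\mathfrak g}$. The random coefficients $b_i(z)$ are $O(1)$ for quadratic $F_i$ and $O(\epsilon^{-0.1})$ for the others.*

*Proof.* Stop the solution when it leaves $\mathcal O$. We show that, very likely, none of the defining inequalities becomes an equality.

We first record the effect of the noise. For a regular scalar function, the Itô correction and the rate of quadratic variation are $O(\ell^3/\Delta)$. For $y$, the Itô correction has an additional factor $\epsilon$, by Lemma 8. For a function with bounded $u$-gradient, such as $\mathbf I$, $|y|^2$ or $N$, the quadratic variation is $O(1/(\epsilon\Delta M))$. The exponential martingale inequality then makes its martingale part very likely smaller than $\Delta^{-3}$.

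*The bound on $y$.* The Hermitian form in (20) conserves $|y|^2$. By (25),
$$
|y(z)|^2\le C\sup\big(\Delta|y|^3+\epsilon\ell^3|y|/\Delta\big)+C\Delta^{-3}\le C\epsilon^{1.87}\Delta^{-2},
$$
which is less than $\epsilon^{1.8}\Delta^{-2}$.

*The bounds on $\mathbf I$ and $\|w\|_2$.* Both $\mathbf I$ and $N$ commute with the first three terms of (20). They change by at most
$$
C\big(\Delta\epsilon^{-1}\sup|y|^2+\ell^3/\Delta\big)=O(\epsilon^{-0.03}/\Delta).
$$
This is within (25), and it is much smaller than $\epsilon^2$.

*The bound on $\|w\|_\infty$.* Let $\mathrm d\alpha/\mathrm dz$ be the coefficient of $N$ in $\Delta\bar\zeta(\mathbf I)$. In $\mathcal O$ we have $\Delta|\zeta-\bar\zeta|<A$. Together with (24), this gives (28) and the bounds on the $b_i$, provided that the $F_i$ span a phase-invariant space containing all the elements used in $Z$ and $Z'$.

The term $e$ collects the drifts from the last three terms of (20), the Itô correction, and a martingale. At each time $t$, this martingale has quadratic variation $O(\ell^3/\Delta)$. A union bound over $CM$ points shows that $\|e\|_\infty\le\rho$ is very likely.

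If $F_i$ has degree at least three, then $X_{F_i}$ has Lipschitz constant $O(\ell\epsilon^{0.9})$ on $\|w\|_\infty\le2\epsilon^{0.9}$. The vector field in (28) thus has Lipschitz constant $O(1)$ in $L^\infty$. Gronwall's inequality gives $\|w\|_\infty\le C\epsilon^{0.95}<\epsilon^{0.9}$.

*The bound on $V$.* On $\mathcal O$ we have $\mathcal A^*\Phi\le(AM/\Sigma^2)\Phi$. The initial density is at most $\Delta^C$ times the density of $\gamma$. Apply the maximum principle to the Fokker–Planck equation with absorption outside $\mathcal O$. For $z\le1$, the density of the solution that has not yet left $\mathcal O$ is then at most $\Delta^Ce^{AM/\Sigma^2}$ times the density of $\gamma$.

By Lemma 9 and the choice of $A$, the probability that the solution has not left $\mathcal O$ but has $V\ge A/(2\Sigma)$ at a given $z$ is at most $\Delta^Ce^{-M/\Sigma^2}$. Lemma 9 also shows that the initial point very likely lies in $\mathcal O$.

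Take a union bound over a grid in $z$ of spacing $\Delta^{-20}$. The function $V$ is $O(\Delta^3)$-Lipschitz in the coordinates of Lemma 8. Very likely, these coordinates move by less than $\Delta^{-9}$ between consecutive grid points. So $V$ cannot rise from $A/(2\Sigma)$ to $A/\Sigma$. ∎

### C. Proof of Theorem 1

Define $\epsilon$ by $P=C_0\epsilon^{-n-1}$, and take $c=1/(200(n+1))$. The hypothesis on $M$ implies (22) for large $P$.

The receiver does not know the coefficients $b_i(z)$, but they have few degrees of freedom compared with the frame. From $q(1,\cdot)$ it computes $\tilde w(1)$ up to one unknown phase, since the coordinates of Lemma 8 commute with phase rotations.

Divide $[0,1]$ into $\lceil\Delta\rceil$ equal intervals. Round the unknown phase, and the integral of each $b_i$ over each interval, to multiples of $\Delta^{-2}$. There are at most $\exp(C\Delta\log\Delta)$ possible results. For each of them, the receiver integrates (28) backwards from $z=1$ with Euler steps and with $e$ omitted.

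The vector field has Lipschitz constant $O(1)$. On the event of Lemma 10, the correct rounding therefore recovers $w(0)$ with error $O(\rho+1/\Delta)$. The receiver thus obtains a list of at most $\exp(C\Delta\log\Delta)$ points, one of which is very likely within $C\rho$ of $w(0)$.

Draw $\lceil\epsilon^{-(n-3)M}\rceil$ codewords independently as in Section VI-A. Decode to the unique codeword whose $w$ lies within $C\rho$ of the list, and declare an error otherwise. The $\gamma$-probability of an $L^2$ ball of radius $C\rho$ is at most
$$
\frac{(C^2M\rho^2/\epsilon^2)^{M-1}}{(M-1)!}\le\big(C'\epsilon^{\,n-2.2}\big)^{M-1}.
$$
Since $M\ge\Delta^6$, a given wrong codeword passes the test with probability at most $\epsilon^{(n-2.5)M}$.

The average error probability is therefore $O(\exp(-\epsilon^{-0.02}))+\epsilon^{M/2}$, which is at most $\exp(-P^c)$ for large $P$. Some codebook attains this bound. Its rate is at least
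$$
(n-3)\log\frac1\epsilon=\frac{n-3}{n+1}\log P-O(1).
$$
The choice of $n$ and Fano's inequality give the lower bound in (3). ∎

**Remark 2.** The proof treats dispersion only as a perturbation. The same filter works for normal, anomalous and zero dispersion, and for every noise level. Only the power threshold changes.

## VII. Conclusion

For periodic frames of length between $P^6$ and $\exp(P^c)$, a fixed brick-walls filter with finitely many pump lines brings the capacity pre-log of the noisy NLSE arbitrarily close to that of the linear channel. The sharp band edges are what make the cancellation possible, through identity (8).

The construction is asymptotic, and we have not estimated the number of lines or the power threshold. Two questions remain open. The first is whether the pre-log stays near one when $M\to\infty$ at fixed power, where rare large noise peaks invalidate (26). The second is whether the pump lines can be placed inside or next to the data band, which would give the same pre-log per unit of total spectral span.
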